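# The Computational Price of Coupling-Based Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Couplings such as Gumbel-max list sampling let one party convey a sample from $p$ to a party holding $q$ with about $D_{\mathrm{KL}}(p\|q)$ nats. On sequences of length $n$, they examine exponentially many candidates. We study what remains achievable when the distributions are black-box sequence models and calls to them are limited.

With $Q$ next-token queries, the optimal worst-case redundancy of exact sampling is $\Theta(n/\ln Q)$. If the information per token has constant conditional mean and constant conditional variance $V$, the optimum is $(4\kappa^2+o(1))Vn/\ln^2Q$ for $\ln n\ll\ln Q\ll n^{1/3}$. Here $\kappa$ is the coding constant of Brownian motion in the supremum norm.

For one-way compression with side information, limited computation changes even the first-order rate. With $n^C$ queries, the optimum is the Rényi entropy of order $C/(C+1)$, for any polynomial number of decoders. All these converses hold for arbitrary codes and algorithms.

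Finally, any-order conditional queries give a polynomial-time protocol with communication $D_{\mathrm{KL}}(p\|q)+O(n^{1-c})$ for every pair of distributions. The protocol needs no feedback when the sender knows $q$.

## 1 Introduction

Alice holds a distribution $p$ on $\Omega^n$, Bob holds a distribution $q$, and they share random numbers. Alice wants to draw $Y\sim p$ and make it known to Bob using as little communication as possible. When she knows $q$, this is channel simulation. When $q$ depends on something only Bob has seen, it is the main step of compression with side information.

Without limits on computation, about $D_{\mathrm{KL}}(p\|q)$ nats suffice, using interaction if Alice does not know $q$ [2, 3, 4]. The Poisson matching lemma [5] gives one-way schemes. Rowan, Phan and Khisti [1] extend these to $K$ decoders through Gumbel-max list sampling (GLS). Their scheme evaluates the distribution on its whole alphabet, which here has $|\Omega|^n$ elements.

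For a neural sequence model, model calls are the scarce resource. The usual remedy is to code short chunks separately and pay an overhead on each. Polar codes do much better, but their guarantees rely on structure such as memorylessness. This leaves a basic question: how much compression must be given up for efficiency when the model has arbitrary memory?

The answer depends on which conditional distributions the model supplies. We prove the following.

1. **The tradeoff for next-token models.** We introduce an exact sampler, *tracked list sampling*, and prove a matching converse. For models with steady information flow, the two bounds have the same leading constant (Theorem 1).
2. **The optimal rate with side information.** In the lossless case of the multi-decoder problem of [1], no fixed polynomial query budget attains the Shannon rate for all next-token models. We find the optimal rate for every budget $n^C$ with $C>1$ (Theorem 2).
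3. **An efficient scheme for any-order models.** If both parties can query arbitrary conditional marginals, the overhead per token is polynomially small in polynomial time. No independence, stationarity or mixing is assumed (Theorem 3).

## 2 Related work

**Couplings and channel simulation.** The information-theoretic cost of channel simulation is now known very precisely [2, 3, 6, 7]. Computational lower bounds have been obtained from the hardness of sampling itself [8], and for algorithms that select among independent proposals [9]. Our hard models can be sampled with $n$ queries, and our converses place no restriction on the code. Chunking appears in [10]. The approximate beam search of Flamich, Havasi and Hernández-Lobato [11] is the closest predecessor of our sampler. We obtain exactness with the conditional sampling idea of particle Markov chain Monte Carlo [12].

**Search in random trees.** A loss of order $1/\ln^2Q$ is familiar from branching random walks with selection [13, 14]. Pemantle [15] studies the corresponding search problem. In those works the branching structure is given. In ours the code designer chooses it, and the output must have exactly the target law.

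**Sequential decoding.** Rényi entropies govern the work of sequential decoders [16, 17, 18]. The achievability half of Theorem 2 is this classical argument, and we include it for completeness. The new half is a strong converse for every encoder and every decoder in the query model.

**Polar codes and parallel sampling.** Polar codes give efficient lossy and Wyner–Ziv coding [19] and channel simulation [20] for independent symbols. Recent extensions include [21, 22]. Theorem 3 combines these ideas with the pinning argument used in parallel sampling [23, 24]. A related interleaving idea for finite-state channels appears in [25]. The further steps needed here deal with an arbitrary, possibly miscalibrated $q$ that Alice does not know.

## 3 Tracked list sampling

The alphabet $\Omega$ is fixed. Information is measured in nats, so a transmitted bit costs $\ln2$. Running times count operations on real numbers, with random access to the shared randomness $\mathcal R$.

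A *next-token query* supplies a prefix $u$ and returns $p(\cdot\mid u)$ or $q(\cdot\mid u)$. In a *simulation scheme*, Alice queries both models and sends a word from a prefix-free code. Bob uses this word, $q$ and $\mathcal R$ to output $Y$, whose law must be exactly $p$. The *redundancy* is the expected message length minus $D_{\mathrm{KL}}(p\|q)$.

In this section we assume $|\ln(p(a\mid u)/q(a\mid u))|\le\beta$ for all $u$ and $a$, and call such a pair *$\beta$-bounded*. Write
$$S_t(y)=\ln\frac{p(y_{1:t})}{q(y_{1:t})}.$$

To see the difficulty, grow a tree of proposals from $q$ with $2^{k_t}$ vertices at depth $t$. A vertex has importance weight $e^{S_t}2^{-k_t}$. For a fixed schedule $k_t$, the weights of typical target sequences generally spread over a factor $e^{\Theta(\sqrt n)}$, so a short list cannot represent them. We therefore let the schedule follow $S_t$, and include a coarse description of the schedule in the message.

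**Definition 1 (Tracker).** A *$(b,M)$-tracker* maps $(S_0(y),\dots,S_n(y))$ either to "fail" or to a word from a prefix-free code, with the following properties.

1. The word specifies a curve $\gamma(y)$ with $\gamma_0=0$ and $|S_t(y)-\gamma_t(y)|\le b$ for all $t$.
2. The probability of failure under $p$ is at most $n^{-2}$.
3. From $S_0,\dots,S_{t-1}$ one can list at most $M$ sequences that include $\gamma_{0:t}(y)$ for every non-failing continuation $y$.

Call $y$ *good* if the tracker succeeds and $S_t(y)\ge S_s(y)-3\ln n$ whenever $s\le t$. The *schedule* of a good sequence is
$$k_t(y)=\Big\lfloor \max_{s\le t}\gamma_s(y)/\ln 2\Big\rfloor.$$

A *proposal tree* has a vertex $(k_1,\dots,k_t;\sigma)$ for all integers $0\le k_1\le\dots\le k_t$ and all $\sigma\in\{0,1\}^{k_t}$. Its parent is obtained by deleting $k_t$ and keeping the first $k_{t-1}$ bits of $\sigma$, where $k_0=0$. Each vertex other than the root carries a fresh token drawn from $q$, conditioned on the tokens of its ancestors. A vertex $v$ at depth $t$ thus spells a prefix, and its *weight* is $w(v)=e^{S_t}2^{-k_t}$.

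A leaf is *valid* if it spells a good $y$ and its integer sequence is $k(y)$. Only the vertices that are inspected need to be generated.

**Algorithm 1 (Tracked list sampling).** The parties share $L$ independent proposal trees.

1. Alice privately draws $Y_0\sim p$. If it is not good, she sends it uncoded and stops.
2. She builds a private proposal tree, in which $Y_0$ is written along a uniformly chosen path with schedule $k(Y_0)$.
3. She selects a valid leaf from the $L+1$ trees with probability proportional to its weight.
4. If the leaf is in the private tree, she sends its sequence uncoded. Otherwise she sends the tree number, the tracker word and $\sigma$.

One flag bit separates the two message formats. In the coded case, Bob follows a single path and makes $n$ queries. The following proposition is proved in Appendix A.1.

**Proposition 1.** *For a suitable $L$, Algorithm 1 outputs an exact sample from $p$ with $(nM)^{O(1)}e^{2b}$ expected queries. Its redundancy is at most the expected length of the tracker word plus $O(b+\ln(nM))$.*

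The optimal tracker involves a constant from the coding theory of Brownian motion. Let $\mathbb B$ be standard Brownian motion on $[0,1]$. For $s\in\{1,\infty\}$, let $d_s(\rho)$ be the infimum of the $L^s$ norm of $\|\mathbb B-f(\mathbb B)\|_\infty$. The infimum is over countably valued maps $f$ into $C[0,1]$ with $H(f(\mathbb B))\le\rho$. Dereich and Scheutzow [26] prove that there is $\kappa\in(0,\infty)$ with
$$\lim_{\rho\to\infty}\sqrt\rho\,d_1(\rho)=\lim_{\rho\to\infty}\sqrt\rho\,d_\infty(\rho)=\kappa.\tag{1}$$

Fix a non-uniform distribution $\nu$ with full support on $\Omega$. Let $\beta$, $D$ and $V$ be the largest absolute value, the mean and the variance of $\ln(|\Omega|\nu(X))$ for $X\sim\nu$. Call a $\beta$-bounded pair *steady* if, under $p$ and given any prefix, the next increment of $S$ has mean $D$ and variance $V$.

Let $r_{\rm all}(n,Q)$ be the least worst-case redundancy over $\beta$-bounded pairs, among schemes making at most $Q$ expected queries. Define $r_{\rm st}(n,Q)$ in the same way for steady pairs.

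**Theorem 1 (Query–redundancy tradeoff).** *For every $\eta>0$ there is $C$ such that the following hold for all large $n$.*

1. *If $2C\ln n\le\ln Q\le n^{1/3}/C$, then*
$$\frac{(4\kappa^2-\eta)Vn}{(\ln Q+C\ln n)^2}\le r_{\rm st}(n,Q)\le\frac{(4\kappa^2+\eta)Vn}{(\ln Q-C\ln n)^2}.$$
2. *If $2C\ln n\le\ln Q\le\sqrt n$, then $r_{\rm all}(n,Q)=\Theta(n/\ln Q)$.*

*The lower bounds hold with $q$ uniform and with unlimited computation between queries.*

The proof is in Appendices A.2 and A.3. The converse shows that every efficient code implicitly contains a tracker. It reveals the path $S_t$ to Bob, up to a strip of width about $\ln Q$, and this unwanted information must be paid for.

**Remark 1.** For steady models, chunking pays an overhead of at least order $n/\ln Q$, so the optimal loss per token is quadratically smaller. Even so, a redundancy of $n^{1-c}$ requires $\exp(n^{\Omega(1)})$ queries. The polynomial convergence of polar codes therefore cannot extend to black-box autoregressive models.

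## 4 Compression with side information

### 4.1 Problem setup

We use the setting of [1, Section 5] with lossless reconstruction. An encoder sees $Y\in\Omega^n$ and broadcasts one of at most $e^{nR}$ messages. The $K$ decoders have side information that is i.i.d. given $Y$. Each accesses its posterior $p^{(k)}$ for $Y$ through next-token queries. The scheme succeeds if at least one decoder outputs $Y$.

The hard example, which is also used for Theorem 1, is the *relabeled model*. At every prefix, its next-token distribution is an independent, uniformly random permutation of $\nu$. Draw this model and then draw $Y$ from it. Each decoder receives an independent copy of the model from its conditional law given $Y$.

With unlimited queries, GLS achieves every rate above the Shannon entropy $H(\nu)$ [1, Proposition 4].

### 4.2 The optimal rate

Write $H_\alpha(\nu)=\frac1{1-\alpha}\ln\sum_a\nu(a)^\alpha$ for the Rényi entropy.

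**Theorem 2 (Rate under a polynomial query budget).** *Fix $C>1$, put $\alpha=C/(C+1)$, and allow each decoder at most $n^C$ queries.*

1. *Suppose every next-token distribution of the posterior has Rényi entropy of order $\alpha$ at most $H$. For every $R>H$, a single decoder can succeed with probability $1-o(1)$.*
2. *In the relabeled model, for every $R<H_\alpha(\nu)$ there is $c>0$ such that, for all large $n$, every scheme succeeds with probability at most $K\exp(-n^c)$.*

The proof is in Appendix A.4. The threshold is therefore exactly $H_{C/(C+1)}(\nu)$, which is strictly larger than $H(\nu)$. No polynomial number of decoders changes it.

### 4.3 Limitations

The converses in Theorems 1 and 2 concern black-box access. They do not exclude algorithms that exploit the internal structure of a particular model. Theorem 2 treats lossless reconstruction, and we do not determine the corresponding rate–distortion function.

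## 5 Coupling with any-order models

### 5.1 Problem setup and coding scheme

An *any-order query* specifies the tokens on an arbitrary set of positions and returns the conditional law of one further position. Masked language models are trained to answer such queries. We now let Alice query only $p$ and Bob query only $q$. We allow feedback and count communication in both directions.

The parties reveal the positions in a shared random order, about $n^{1/4}$ at a time. In each round, Alice conveys a sample from the product of her current conditional marginals. She does so with a polar code, after sending a few bits with which Bob recalibrates his probabilities. A rejection step, which is rarely triggered, then restores the correct joint law.

### 5.2 Bound on the communication

**Theorem 3 (Efficient coupling for all distributions).** *There are an absolute constant $c>0$ and a protocol with expected polynomial running time such that, for all $p,q$ on $\Omega^n$ with $D_{\mathrm{KL}}(p\|q)<\infty$:*

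1. *Alice's output has law exactly $p$.*
2. *Bob outputs the same sequence with probability at least $1-1/n$.*
3. *The expected total communication is at most $D_{\mathrm{KL}}(p\|q)+O(n^{1-c})$.*

*If Alice can also query $q$, the protocol can be made one-way and error-free.*

The proof is in Appendix A.5. The theorem is a computationally efficient counterpart of the Braverman–Rao sampling lemma [4], with a larger lower-order term.

No next-token protocol has this guarantee. When $q$ is public, Alice can simulate Bob and repair his errors at expected cost $O(1)$. Theorem 1 then applies to the resulting one-way scheme.

### 5.3 Limitations

The exponent $c$ is small and is not optimized. The additive term depends on $n$, so the result is most useful when the divergence is comparable to $n$. We have not tested any of these algorithms experimentally.

## 6 Conclusion

For black-box autoregressive models, limited computation has an unavoidable cost in communication, which we have determined for exact sampling and for lossless compression with side information. Any-order queries reduce the cost per token to a negative power of $n$ for every pair of distributions, with feedback when Bob's model is private. The best exponent for any-order models remains open, as does the lossy version of Theorem 2.

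# Appendix A: Proofs

## A.1 Proof of Proposition 1

Under $p$, the process $e^{S_s-S_t}$, $t\ge s$, is a nonnegative martingale with mean one. Ville's inequality and a union bound over $s$ give
$$g:=p(\text{good})\ge1-2n^{-2}\ge\tfrac12.$$
Along the path to a valid leaf, all weights lie between $w_-=n^{-3}e^{-b}$ and $w_+=2e^b$.

**Moments.** Declare the root *live*. Another vertex is live if its parent is live, its weight is in $[w_-,w_+]$, and its schedule comes from one of the $M$ curves listed for its parent's prefix. Every valid leaf is live. Let $Z_t$ be the total live weight at depth $t$, and let $Z\le Z_n$ be the total valid weight.

Fix a prefix $u$ of length $t$ and a schedule. There are $2^{k_t}$ vertices with that schedule, and each spells $u$ with probability $q(u)$. The expected total weight of those that do is $p(u)$. Hence $\mathbb EZ_t\le M$. Also, the valid weight $W(y)$ carried by a good $y$ has mean $p(y)$, so $\mathbb EZ=g$.

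The same computation applies below a live vertex $v$. Given the path to $v$, its live descendants at any one depth have expected total weight at most $Mw(v)$.

Expand $Z_t^2$ and group pairs by their last common ancestor $v$. Different child subtrees are independent given the path to $v$, so $v$ contributes at most $M^2w(v)^2\le M^2w_+w(v)$ in conditional expectation. This bound also covers the diagonal terms. Thus
$$\mathbb EZ_t^2\le A:=(n+1)M^3w_+.$$
Set $L=\lceil24nA\rceil$.

**Exactness.** Condition on $Y_0$ being good. A tree $T$ with a specified valid leaf $v$ spelling $y$ arises in step 2 with density
$$\frac{p(y)}g\cdot\frac{2^{-k_n(y)}}{q(y)}=\frac{w(v)}g$$
relative to the ordinary law of $T$. Summing over $v$, the private tree has density $Z/g$.

The probability of selecting $y$ can therefore be computed with $L+1$ ordinary independent trees:
$$\mathbb E\left[\frac{Z^{(0)}}g\cdot\frac{\sum_{j=0}^LW^{(j)}(y)}{\sum_{j=0}^LZ^{(j)}}\right]=\frac{\mathbb E\sum_jW^{(j)}(y)}{g(L+1)}=\frac{p(y)}g.$$
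The first equality uses exchangeability, with $0/0=0$. Together with step 1, this proves that the output has law $p$.

**Length.** By Chebyshev's inequality, the shared trees have total weight below $gL/2$ with probability at most $4A/(g^2L)$. The private tree has expected weight at most $A/g$. It is therefore selected with probability at most $6A/(g^2L)\le1/n$. Uncoded messages thus contribute $O(1)$ to the expected length.

A coded message contains $\ln L+O(1)$ nats, the tracker word, and a further $k_n\ln2\le S_n-\ln w_-$ nats. Since $\mathbb E[S_n\mathbf 1_{\rm good}]\le D_{\mathrm{KL}}(p\|q)+2\beta/n$, the redundancy bound follows.

**Queries.** Explore only live vertices. At a live $v$, a schedule increment $\Delta$ can produce a live child only if $e^\beta w(v)2^{-\Delta}\ge w_-$. So at most $Me^\beta w(v)/w_-$ children need to be inspected.

The expected live weight per level is at most $M$ in a shared tree. In the private tree it is $\mathbb E[ZZ_t]/g\le A/g$. The expected number of inspected vertices is therefore at most
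$$n(LM+A/g)Me^\beta/w_-=(nM)^{O(1)}e^{2b}.\qquad\square$$

## A.2 Proof of Theorem 1: upper bounds

Take $b=(\ln Q-C\ln n)/2$. By Proposition 1, it suffices to construct trackers with $M=n^{O(1)}$ and the claimed expected word length, and then to choose $C$ large. In the stated ranges, the additional $O(b)$ term is absorbed into the bounds.

**Bounded pairs.** Split time into blocks of length $\lfloor b/(2\beta)\rfloor$. On each block, let $\gamma$ be the starting value of $S$, rounded to the nearest multiple of $b$. The error is at most $b$. Successive values differ by $0$ or $\pm b$, so the word length is $O(n/b)$. Here $M=1$.

**Steady pairs.** The process $X_t=S_t-Dt$ is a martingale whose increments are bounded by $2\beta$ and have conditional variance $V$.

Fix a small $\epsilon>0$ and then a large $\rho$. By (1), there is a quantizer for $\mathbb B$ with entropy at most $\rho$ and almost sure error strictly below $a=(\kappa+\epsilon)/\sqrt\rho$. Give its values a Shannon code. Let $\lambda(x)$ be the shortest code length among values at distance strictly less than $a$ from $x$, or $\infty$ if there is none. Then $\lambda$ is upper semicontinuous and $\mathbb E\lambda(\mathbb B)\le\rho+\ln2$.

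Use blocks of length
$$\ell=\left\lfloor(1-\epsilon)^2b^2/(a^2V)\right\rfloor.$$
For each block, first describe the starting value of $X$, rounded to a multiple of $\epsilon b$. Given the preceding curve, this takes $O(\ln(1/\epsilon))$ nats. It remains to approximate the displacement of $X$ within the block to accuracy $(1-\epsilon)b$. We use one of two modes, indicated by a flag.

*Main mode.* Interpolate the displacement linearly, rescale time to $[0,1]$ and divide by $\sqrt{V\ell}$, obtaining a path $x$. If $\lambda(x)<A_0$, send the corresponding codeword. The constant $A_0$ is chosen below.

*Fallback mode.* Otherwise, and for a final incomplete block, split the block into pieces of length $\lceil\ell/J\rceil$. Take the least $J$ for which $X$ stays within $b/4$ of its starting value on every piece. Send $J$ and the displacements at the starts of the pieces, rounded to the nearest multiples of $b/2$. Consecutive rounded values differ by $0$ or $\pm b/2$. This costs $O(J)$ nats and gives error at most $b/2$.

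For large $n$ we have $J\le\ell$. Given any past, Azuma's maximal inequality yields
$$\Pr[J>j]\le2je^{-c_1j},$$
where $c_1>0$ does not depend on $n$, $b$ or $A_0$. The fallback length therefore has bounded second moment.

Declare failure if a block in fallback mode has $J>C_1\ln n$. For large $C_1$, this has probability at most $n^{-2}$. A prefix determines the curves of all completed blocks and the rounded starting value of the current block. Hence
$$M\le e^{A_0}+\sum_{J\le C_1\ln n}3^J=n^{O(1)}.$$

By the martingale functional central limit theorem, $x$ converges in law to $\mathbb B$. The convergence is uniform over steady pairs and pasts, because the theorem applies along any sequence of such choices. The portmanteau theorem now gives $\mathbb E\min(\lambda(x),A_0)\le\rho+1$ for large $n$.

The main mode thus costs at most $\rho+1$ in expectation, and the fallback mode has probability at most $(\rho+1)/A_0$. By Cauchy–Schwarz, we can choose $A_0$ so that the fallback mode costs at most $1$ in expectation.

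The expected word length is at most
$$\frac n\ell\big(\rho+O(\ln(1/\epsilon))\big)+O(1)\le(\kappa^2+O(\epsilon))\frac{Vn}{b^2},$$
provided $\rho$ was large enough. Substituting the value of $b$ proves the claim. $\square$

## A.3 Proof of Theorem 1: lower bounds

Consider a random model on $\Sigma^{n'}$, where $n'\le n$ and $q$ is uniform. Assume its conditionals $\theta_u$ are i.i.d. Assume also that their common law has finite support and is invariant under a transitive group of permutations of $\Sigma$, and that $|S_t|\le\beta n$ always.

Draw $Y\sim p_\theta$. Then $Y$ is uniform. Given $Y$, the conditionals along its path are independent, and the law of the $t$-th is tilted by $|\Sigma|\theta(Y_t)$. By transitivity, the increments $\xi_t=S_t-S_{t-1}$ are i.i.d. and independent of $Y$.

Call a prefix $u$ *touched* if it is a prefix of a query or of the output. Before an algorithm touches $u$, it has read nothing at or below $u$. Therefore:

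> **(T)** Given the algorithm's randomness, whether $u$ is touched is determined by the conditionals outside the subtree rooted at $u$.

**Lemma 1.** *Suppose a scheme has redundancy at most $r$ and makes at most $Q$ expected queries on each realization of the model. Put $B=\ln(Q+1)+4\ln(n+1)$. For large $n$, there are a random curve $c$ and an event $\mathcal G$ of probability at least $1-n^{-3}$ such that*
$$I(\xi;c)\le r,\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j(O_j-B)_+\Big]\le r+B+1.\tag{2}$$
*Here the $O_j$ are the oscillations of $S-c$ on any fixed family of time intervals with disjoint interiors.*

*Proof.* Include Bob's randomness in $\mathcal R$. Given $\mathcal R$, let $\mu(y)$ be proportional to the sum of $e^{-\text{length}}$ over all messages that decode to $y$. Write $\mu(u)$ for the mass of sequences extending $u$, and set $c_t=-\ln\mu(Y_{1:t})$. By Kraft's inequality, $c_{n'}$ is at most the message length. Hence
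$$H(Y\mid\mathcal R)\le\mathbb Ec_{n'}\le\mathbb ES_{n'}+r=I(\theta;Y)+r.$$
Since $\xi$ is independent of $Y$ and $\theta$ is independent of $\mathcal R$,
$$I(\xi;c)\le I(\xi;\mathcal R\mid Y)\le I(\theta;\mathcal R\mid Y)=I(\theta;Y\mid\mathcal R)-I(\theta;Y)\le r.$$

For the second bound, fix $\mathcal R$ and put $\lambda(u)=\mu(u)e^{S(u)}$. For $u$ with $\mu(u)>0$, the sums of $\lambda(v)/\lambda(u)$ over the descendants $v$ at successive depths form a mean-one martingale. So some descendant satisfies $\lambda(v)>e^B\lambda(u)$ with probability at most $e^{-B}$.

This event depends only on the subtree of $u$. By (T), it is independent of whether $u$ is touched. At most $(n+1)(Q+1)$ prefixes are touched in expectation. Let $\mathcal G$ be the event that no touched prefix of positive mass has such a descendant. Then $\Pr[\mathcal G^c]\le n^{-3}$.

Put $\Lambda=S-c$ and $m_t=\min_{s\le t}\Lambda_s$. Every prefix of $Y$ is touched, so on $\mathcal G$ we have $m_t\le\Lambda_t\le m_t+B$. The oscillation on $[s,t]$ is then at most $B+m_s-m_t$. Summing over the intervals,
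$$\sum_j(O_j-B)_+\le-m_{n'}\le B-\Lambda_{n'}.$$
Finally, $\mathbb E[-\Lambda_{n'}]\le r$ and $\Lambda_{n'}\le\beta n$. These give $\mathbb E[-\Lambda_{n'}\mathbf 1_{\mathcal G}]\le r+1$. $\square$

**Steady pairs.** Apply Lemma 1 to the relabeled model, every realization of which is steady. We may assume $r\le4\kappa^2Vn/B^2$.

Fix a small $\epsilon$ and then a large $T$. Take $m=\lfloor n/\ell\rfloor$ blocks of length $\ell=\lfloor TB^2/V\rfloor$. Both $m$ and $B$ tend to infinity, and $(r+B+1)/m=o(B)$.

For block $j$, starting at time $s$, define
$$X_j(i)=S_{s+i}-S_s-Di,\qquad \hat X_j(i)=c_{s+i}-c_s-Di+a_j.$$
Here $a_j$ is the point of $\epsilon B\mathbb Z\cap[-B,B]$ nearest to the midpoint of the range of $\Lambda-\Lambda_s$ on the block. That midpoint has absolute value at most $O_j/2$. Therefore
$$\|X_j-\hat X_j\|_\infty\le B/2+\epsilon B+(O_j-B)_+.$$
Clip $\hat X_j$ to $[-2\beta\ell,2\beta\ell]$. This does not increase the error, and it bounds the error by $4\beta\ell$ outside $\mathcal G$.

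Let $J$ be a uniformly random block. The $X_j$ are i.i.d., so $\sum_jI(X_j;c)\le I(\xi;c)$. For large $n$, (2) gives
$$\mathbb E\|X_J-\hat X_J\|_\infty\le(\tfrac12+2\epsilon)B,\qquad I(X_J;\hat X_J)\le I_0:=\frac rm+\ln(2/\epsilon+1).$$

Interpolate both paths, rescale time to $[0,1]$ and divide by $\sqrt{V\ell}$. By Donsker's theorem and uniform integrability, the rescaled $X_J$ can be coupled to $\mathbb B$ with expected sup-distance $o(1)$. Make this coupling conditionally independent of $\hat X_J$ given $X_J$. We obtain a random curve $\hat X$ with
$$I(\mathbb B;\hat X)\le I_0,\qquad \mathbb E\|\mathbb B-\hat X\|_\infty\le(\tfrac12+3\epsilon)/\sqrt T.$$

The strong functional representation lemma [3] supplies $U$, independent of $\mathbb B$, such that $\hat X$ is a function of $(\mathbb B,U)$ and
$$H(\hat X\mid U)\le I_0+\ln(I_0+1)+O(1).$$
By (1) and monotonicity, there is $C_\epsilon$ with $d_1(\rho)\ge(\kappa-\epsilon)/\sqrt{\rho+C_\epsilon}$ for all $\rho\ge0$. This lower bound is convex in $\rho$. Applying it for each value of $U$ and using Jensen's inequality,
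$$\frac{\kappa-\epsilon}{\sqrt{I_0+\ln(I_0+1)+C'_\epsilon}}\le\frac{1/2+3\epsilon}{\sqrt T}.$$
For $T$ sufficiently large in terms of $\epsilon$, this forces $r/m\ge(4\kappa^2-O(\epsilon))T$. Hence $r\ge(4\kappa^2-O(\epsilon))Vn/B^2$, as required.

**Bounded pairs.** Group the tokens into $m=\lfloor n/w\rfloor$ symbols of $\Sigma=\Omega^w$, where $w=\lceil8B/D\rceil$. Leftover tokens are uniform and are ignored.

At each prefix over $\Sigma$, toss a fair coin. On tails, the next symbol is uniform. On heads, its law is a product of $w$ independent relabelings of $\nu$. The resulting token model is $\beta$-bounded. One symbol query answers any token query, so Lemma 1 applies.

Suppose $r\le m$. Each $\xi_j$ is zero on tails, and exceeds $6B$ with probability $1-o(1)$ on heads. Thus the i.i.d. bits $F_j=\mathbf 1\{\xi_j>4B\}$ have entropy $\ln2-o(1)$.

Estimate $F_j$ by $\mathbf 1\{c_j-c_{j-1}>4B\}$. If $\xi_j=0$ or $\xi_j>6B$, an error forces an oscillation of at least $2B$ on $[j-1,j]$. By (2), the expected number of errors is at most $o(m)+(r+B+1)/B=o(m)$. Fano's inequality gives
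$$r\ge I(\xi;c)\ge m(\ln2-o(1)).$$
So $r\ge m/2=\Omega(n/\ln Q)$ in every case. $\square$

## A.4 Proof of Theorem 2

**Achievability.** Decrease $\alpha$ slightly, keeping it above $1/2$. By uniform continuity of Rényi entropy on the simplex, the hypothesis still holds with some $H<R$. Now $\rho=(1-\alpha)/\alpha$ lies in $(1/C,1)$. Choose $G\in(H,R)$.

For each $t$, the encoder sends fresh random hash bits of $Y_{1:t}$, so that $\lfloor Rt/\ln2\rfloor$ bits have been sent by time $t$. It appends an independent hash of $Y$ with $\lceil(C+1)\log_2n\rceil$ bits. These last bits are absorbed by starting from a slightly smaller $R$.

The decoder stores hash-consistent prefixes, beginning with the empty one. It repeatedly removes a prefix $v$ maximizing $\Gamma(v)=\ln p(v)+G|v|$ and inserts its consistent children. It stops at a full sequence that passes the final hash, or after $n^C$ removals.

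Consider the search continued until $Y$ is removed. Let $N_s$ count the wrong prefixes removed whose common prefix with $Y$ has length $s$. When such a $v$ is removed, some $Y_{1:t}$ with $t>s$ is stored, so $\Gamma(v)\ge\Gamma(Y_{1:t})$.

If $|v|=s+d$, then $v$ is hash-consistent with probability at most $2e^{-Rd}$. The entropy hypothesis also gives $\sum_{|v|=s+d}p(v\mid Y_{1:s})^\alpha\le e^{(1-\alpha)Hd}$. Using $\mathbf 1\{x\ge0\}\le e^{\alpha x}$, and averaging only over the hashes,
$$\mathbb E[N_s\mid Y,p]\le\Big(\sum_{d\ge1}2e^{(\alpha G+(1-\alpha)H-R)d}\Big)\sum_{t>s}e^{-\alpha(\Gamma(Y_{1:t})-\Gamma(Y_{1:s}))}.$$
The first factor is a constant. The function $x^\rho$ is concave and subadditive, and $\alpha\rho=1-\alpha$. Hence
$$\mathbb EN_s^\rho\le O(1)\sum_{d\ge1}e^{(1-\alpha)(H-G)d}=O(1).$$
It follows that $\Pr[\sum_sN_s>n^C-n-1]=O(n^{1-C\rho})=o(1)$. The final hash causes a false acceptance with probability at most $1/n$.

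**Converse.** By a union bound, it suffices to treat one decoder. Fix all randomness of the scheme. Given the message, $Y$ has the uniform law $\mu$ on the corresponding bin. As before, put
$$c_t=-\ln\mu(Y_{1:t}),\qquad\lambda(v)=\mu(v)e^{S(v)},$$
with $S$ measured against the uniform distribution. Let $Q=n^C$ and $B=\ln(2n(Q+1))$.

A *drop* is a stretch of a path along which $\lambda$ decreases by a factor of at least $e^B$. We show that a decoder can rarely cross many drops, and then that the true path contains many.

*Step 1: crossing drops.* Along each path, select drops with disjoint interiors greedily, by earliest endpoint. Let $G_j$ be the set of prefixes that end a $j$-th selected drop, and let $G_0$ contain only the root. Each $G_j$ is an antichain. Writing $\mathbb E_0$ for expectation under independent relabelings, define
$$a_j=\mathbb E_0\sum_{v\in G_j,\ v\text{ touched}}\lambda(v).$$
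The joint law of $(Y,\theta)$ given the message is $\mu(y)e^{S(y)}$ times the law of independent relabelings. By (T), we may integrate out the subtree of $v$. This shows that $a_j$ is the probability that $Y$ has a prefix in $G_j$ which the decoder touches.

Each touched $v\in G_{j+1}$ has an ancestor $u$ with $\lambda(v)\le e^{-B}\lambda(u)$, where $u$ lies at or below a touched $x\in G_j$. An antichain contains at most $Q+1$ touched prefixes. Therefore
$$a_{j+1}\le(Q+1)e^{-B}\,\mathbb E_0\sum_{x\in G_j,\ x\text{ touched}}\ \sum_{u\succeq x,\ |u|<n}\lambda(u).$$
By (T) and the martingale property, the inner sum has conditional mean at most $n\lambda(x)$. So $a_{j+1}\le a_j/2$, and $a_j\le2^{-j}$. A correct decoder touches every prefix of $Y$. Hence
$$\Pr[\text{success, and }Y\text{ has }j\text{ disjoint drops}]\le2^{-j}.\tag{3}$$

*Step 2: existence of drops.* Choose $R<R'<H_\alpha(\nu)$ and put $\epsilon=(R'-R)/2$. Let $h$ be the mean of $-\ln\nu$ under the distribution proportional to $\nu^\alpha$. The divergence of this distribution from $\nu$ is
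$$I=(1-\alpha)(h-H_\alpha(\nu))>0.$$
Split time into windows of length $w=\lceil B/(h-R')\rceil$. Call a window *rich* if $c$ increases on it by at least $(\ln|\Omega|-R')w$.

There are at most $e^{nR}$ bins, and $c_n$ is the logarithm of the bin size. So $c_n\ge n(\ln|\Omega|-R-\epsilon)$ except with probability $e^{-\epsilon n}$. When this holds, the rich windows and the final incomplete window together account for an increase of at least $\epsilon n$.

This increase cannot be concentrated on few windows. For every prefix $u$ we have $\sum_a\sqrt{\mu(a\mid u)}\le\sqrt{|\Omega|}$. Thus the total increase $\Delta$ of $c$ on any fixed set of at most $\epsilon n/(2\ln|\Omega|)$ positions satisfies $\mathbb Ee^{\Delta/2}\le e^{\epsilon n/4}$. It follows that $\Pr[\Delta\ge\epsilon n]\le e^{-\epsilon n/4}$. There are only $e^{o(n)}$ sets of windows. So there are $\Omega(n/w)$ rich windows, except with probability $e^{-\Omega(n)}$.

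Richness depends only on $Y$. Given $Y$, the variables $\ln|\Omega|-\xi_t$ are i.i.d. copies of $-\ln\nu(X)$ with $X\sim\nu$. If their sum over a rich window is at least $wh$, then $\ln\lambda$ changes there by at most $-w(h-R')\le-B$, and the window is a drop.

By Cramér's theorem, this happens with probability $e^{-w(I+o(1))}$, independently across windows. Since $(1-\alpha)B=\ln n+O(1)$,
$$wI=\frac{h-H_\alpha(\nu)}{h-R'}\ln n+O(1)=(1-3c_0)\ln n+O(1)$$
for some $c_0>0$. By a Chernoff bound, there are at least $n^{2c_0}$ disjoint drops except with probability $O(\exp(-n^{2c_0}))$. Combining this with (3) bounds the success probability by $\exp(-n^{c_0})$ for large $n$. $\square$

## A.5 Proof of Theorem 3

We first treat independent bits. In this lemma only, information is measured in bits and $h_2$ denotes binary entropy.

**Lemma 2.** *Let $N=2^d$ be large and let $m=N^6\le n$. Suppose Alice holds Bernoulli parameters $p_1,\dots,p_m$ and Bob holds $q_1,\dots,q_m$. In polynomial time, Alice can draw an exact sample from her product distribution, which Bob learns except with probability $N/n^3$. The expected communication is at most*
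$$\sum_iD_{\mathrm{KL}}(p_i\|q_i)+O(m^{1-c_1}\log n)$$
*for an absolute constant $c_1>0$.*

*Proof.* **Calibration.** Bob assigns each position a *level* $l_i\in\{0,1/N,\dots,1\}$ such that
$$l_i\ge(1-2/N)q_i,\qquad 1-l_i\ge(1-2/N)(1-q_i).$$
Let $f_l$ be the fraction of positions at level $l$, and let $\bar p_l$ be the average of their parameters $p_i$. Within a level, the average minimizes the total divergence. So
$$\sum_iD_{\mathrm{KL}}(p_i\|\bar p_{l_i})\le\sum_iD_{\mathrm{KL}}(p_i\|l_i)\le\sum_iD_{\mathrm{KL}}(p_i\|q_i)+O(m/N).\tag{4}$$

For each of $N^5$ shared uniform indices $i$, Alice sends an independent Bernoulli$(p_i)$ bit. Bob divides the number of ones at level $l$ by $N^5f_l$ and truncates at one, obtaining $\hat p_l$. This count has variance at most $N^5f_l$. Therefore
$$\mathbb E\sum_lf_l|\hat p_l-\bar p_l|\le\sum_l\sqrt{f_l/N^5}=O(N^{-2}).\tag{5}$$

**Protocol.** A shared random permutation splits the positions into $m'=m/N$ blocks of length $N$. Let $U_1,\dots,U_N$ be the polar transform of a block [27]. This transform is invertible, and under any product law the conditional probabilities of $U_j$ given $U_{<j}$ can be computed in polynomial time.

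For $j=1,\dots,N$, the parties process *layer* $j$, which consists of the $m'$ bits $U_j$.

1. Alice samples each bit from its correct conditional law, maximally coupled to a fresh shared fair bit.
2. She sends a BCH syndrome that corrects $\lceil\sqrt\delta\,m'\rceil$ errors, and $\lceil3\log_2n\rceil$ random parities. The parameter $\delta$ is defined below.
3. Bob guesses each bit by maximum posterior probability under the parameters $\hat p_{l_i}$. He corrects the guesses with the syndrome and reports whether the parities agree.
4. If they do not, Alice sends the set of bits that differ from the shared fair bits.

Alice's sample is exact whatever Bob does. A parity check misses an error with probability at most $N/n^3$ in total. Communication is always $O(m\log n)$, so we may bound its expectation as if no error were missed.

Steps 2 and 3 cost $O((\sqrt\delta\,m'+1)\log n)$ per layer. If a fraction $e$ of the bits differ, step 4 costs at most $m'h_2(e)+O(\log m)$.

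**Polarization.** Consider an ideal block whose $N$ indices are drawn independently. Its law differs from that of an actual block by at most $N^2/m$ in total variation. Give Alice the indices as side information, and give Bob their levels.

For either party, let $P_j$ be the posterior probability that $U_j=1$, given $U_{<j}$ and that party's side information. Put
$$H_j=\mathbb Eh_2(P_j),\qquad Z_j=\mathbb E\,2\sqrt{P_j(1-P_j)}.$$
Then $Z_j^2\le H_j\le Z_j$. Use superscripts $A$ and $B$ for the two parties. We have $H_j^B\ge H_j^A$, and the chain rule gives
$$m'\sum_j(H_j^B-H_j^A)=\sum_iD_{\mathrm{KL}}(p_i\|\bar p_{l_i}).\tag{6}$$

One polarization step replaces $Z$ by values satisfying [19, 27]
$$Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2.$$
No symmetry is needed for the bounds on $Z^-$. For independent bits with pointwise parameters $z$ and $z'$, their XOR has parameter $\sqrt{z^2+z'^2-z^2z'^2}$. This is convex in each variable and is at most $z+z'-zz'$.

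We use a potential function, as in [28]. For $\Phi(Z)=\sqrt{Z(1-Z^2)}$,
$$\frac{\Phi(Z^+)+\Phi(Z^-)}2\le\Phi(Z)\cdot\frac{\sqrt{Z(1+Z^2)}+\sqrt{(2-Z)(1-Z^2)}}2.$$
The last factor is at most $\sqrt{1-Z^2(1-Z)}$, and it equals $1/\sqrt2$ at both endpoints. Its maximum $\lambda$ on $[0,1]$ therefore lies in $(1/2,1)$.

Set $\delta=\lambda^d\ge1/N$. For either party, the average of $\Phi(Z_j)$ is at most $\delta$. By Markov's inequality, all but an $O(\sqrt\delta)$ fraction of the layers have both $Z_j^A$ and $Z_j^B$ in $[0,\delta]\cup[1-\delta,1]$. The exceptional layers cost $O(m\sqrt\delta)$ in step 4, apart from the $O(\log m)$ overhead per layer. Ignoring that overhead, each other layer falls into one of three cases.

- **$Z_j^B\le\delta$.** By (5), the model Bob uses is within expected total variation $O(1/N)$ of the ideal law of the levels and bits. His expected fraction of wrong guesses is thus $O(\delta)$. Step 4 occurs with probability $O(\sqrt\delta)$ and costs at most $m'$.
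- **$Z_j^A\ge1-\delta$.** The expected fraction of bits that differ from the fair bits is at most $\frac12\sqrt{1-(Z_j^A)^2}+N^2/m=O(\sqrt\delta)$. Since $h_2(e)\le2\sqrt e$, step 4 costs $O(m'\delta^{1/4})$ in expectation.
- **$Z_j^B\ge1-\delta$ and $Z_j^A\le\delta$.** Then $H_j^B-H_j^A\ge1-3\delta$, and step 4 costs at most $m'$.

In each case the expected cost is at most $m'(H_j^B-H_j^A+O(\delta^{1/4}))$. Summing over the layers and applying (4) and (6) proves the lemma, because $\delta$ is a fixed negative power of $m$. $\square$

The lemma extends to products over $\Omega$. Encode the tokens in binary and process one bit position at a time, conditioning on the earlier bits. The divergences add by the chain rule.

**The general protocol.** Let $m$ be the largest number of the form $2^{6d}$ that is at most $n^{1/4}$. Draw a shared uniform order of the positions and an independent uniform offset $o\in\{0,\dots,m-1\}$. Alice samples the first $o$ tokens and sends them uncoded. The following positions are handled in rounds of $m$, and an incomplete last round is sent uncoded.

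In a round, let $A$ be the set of revealed positions and $I$ the next $m$ positions. Define
$$P=p(Y_I=\cdot\mid Y_A),\qquad P'=\bigotimes_{i\in I}p(Y_i=\cdot\mid Y_A),\qquad Q'=\bigotimes_{i\in I}q(Y_i=\cdot\mid Y_A).$$
The parties apply Lemma 2 to $(P',Q')$, obtaining $y\sim P'$. Alice accepts $y$ with probability $\min(1,P(y)/P'(y))$ and sends a flag. If she rejects, she samples from the distribution proportional to $(P-P')_+$ and sends the result uncoded.

This is a maximal coupling, so the round has law $P$ and her full output has law $p$. She can evaluate and sample $P$ with $m$ queries. Rejection sampling from the residual takes $1/d_{\rm TV}(P,P')$ trials in expectation, and it is needed with probability $d_{\rm TV}(P,P')$. The expected running time is therefore polynomial. A union bound over the rounds gives the error guarantee.

**Cost of the product steps.** Let $f(s)$ be the expected divergence between the two parties' conditional laws of the next token, after $s$ tokens have been revealed in the random order. Then $f\ge0$, and the chain rule gives $\sum_{s<n}f(s)=D_{\mathrm{KL}}(p\|q)$.

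A round starting at $s$ has $\mathbb ED_{\mathrm{KL}}(P'\|Q')=mf(s)$. Because of the random offset, a full round starts at any given $s$ with probability at most $1/m$. The product steps therefore cost at most
$$D_{\mathrm{KL}}(p\|q)+O(nm^{-c_1}\log n).$$

**Cost of the corrections.** Let $g(s)$ be the expected conditional entropy under $p$ of the next token after $s$ have been revealed. Conditioning reduces entropy and the order is uniform, so $g$ is nonincreasing. For a round starting at $s$,
$$\mathbb ED_{\mathrm{KL}}(P\|P')=\sum_{j<m}\big(g(s)-g(s+j)\big)\le m\big(g(s)-g(s+m-1)\big).$$
Over all rounds, these terms sum to at most $m\ln|\Omega|$. By Pinsker's inequality and Cauchy–Schwarz, the expected number of rejections is at most $\sqrt{n\ln|\Omega|/2}$. They cost $O(m\sqrt n)=O(n^{3/4})$ nats. The flags and the uncoded ends cost $O(n/m+m)$.

The expected total is thus $D_{\mathrm{KL}}(p\|q)+O(n^{1-c})$ for an absolute constant $c>0$.

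Finally, if Alice can query $q$, she can compute Bob's guesses and check them herself. She then replaces his report in step 3 by a flag of her own, which removes both the feedback and the errors. $\square$
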